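# On Ranking with Pair Features and Nearly Parametric Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking algorithms often compare two objects through one feature of the pair, most commonly the difference of their descriptions. We study how fast one can learn the best of *all* rules based on such a feature. Let the feature take $M$ values and be balanced with respect to a known measure, so that fixing one object makes no value much more likely. Let the objects have a bounded density with respect to this measure. With no condition on how the ordering depends on the objects, we construct an estimator whose expected excess $0-1$ risk has the order $\sqrt{\ln M/n}$. For strongly convex losses the order is $\ln M/n$, provided that the feature of strictly ordered pairs has a density bounded from below. Both orders are optimal in the worst case when $M$ is roughly between $n^2$ and $2^n$.

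For differences of vectors in a cube, with a density bounded from above and below and continuous labels, we obtain the convex rate $\ln n/n$. It includes the approximation error and holds in every fixed dimension under any positive degree of smoothness. For such data we also show that minimizing the exponential risk over the whole convex hull of a VC class of difference rules has estimation error of the order $1/n$.

**Keywords:** approximation error, convex risk minimization, excess risk, minimax rate, trace norm, U-process

## 1. Introduction

In the ranking problem we see descriptions of two objects and must say which object has the larger hidden label. An object is a random element $Z=(X,Y)$ of $\mathcal X\times\mathbb R$, and the learning sample $Z_1,\ldots,Z_n$ consists of its independent copies. Write $\sigma=\operatorname{sign}(Y_1-Y_2)$. The risk of a rule $f:\mathcal X^2\to\{-1,1\}$ and the convex risk of a rule $f:\mathcal X^2\to[-H,H]$ are
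$$L(f)=\mathbb P\big(\sigma f(X_1,X_2)<0\big),\qquad Q(f)=\mathbb E\,\psi\big(\sigma f(X_1,X_2)\big).$$
We call the loss $\psi$ strongly convex if there are constants $L_\psi,c_\psi>0$ such that for all $s,t\in[-H,H]$
$$|\psi(s)-\psi(t)|\le L_\psi|s-t|,\qquad \frac{\psi(s)+\psi(t)}2-\psi\Big(\frac{s+t}2\Big)\ge c_\psi(s-t)^2. \tag{1}$$
The quadratic, exponential and logistic losses have this property.

Clémençon et al. (2008) based the statistical theory of ranking on U-processes. Rejchel (2012) proved fast rates for minimizers of the empirical convex risk over a convex class $\mathcal F$. His rate is $\ln n/n$ if $\mathcal F$ has polynomial covering numbers, and $n^{-2/(2+V)}$ if its entropy is of the order $t^{-V}$ with $V<1$. These results compare the estimator with the best rule in $\mathcal F$ and leave the approximation error aside. Later bounds that include this error, such as those of Lei and Shi (2023) and Zhou et al. (2023), have the usual nonparametric form: the exponent deteriorates when the smoothness decreases or the dimension grows.

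The rules in the experiments of Rejchel (2012) have a property that his theory does not use. Like those of Joachims (2006), they depend only on $x_1-x_2$. More generally, we call a measurable map $\Phi:\mathcal X^2\to\mathcal U$ a *pair feature*, and we define
$$L^*_\Phi=\inf_{g:\,\mathcal U\to\{-1,1\}}L(g\circ\Phi),\qquad Q^*_\Phi=\inf_{g:\,\mathcal U\to[-H,H]}Q(g\circ\Phi).$$
The infima run over all measurable functions, so they describe the best result that any method working with $\Phi$ can reach. We ask how many objects are needed to approach them.

Suppose that $\Phi$ takes $M$ values. In classification with an $M$-valued covariate one needs a sample of size proportional to $M$. A sample of $n$ objects contains about $n^2$ pairs, so one might hope that $\sqrt M$ objects suffice in ranking. We prove that $\ln M$ objects suffice, if $\Phi$ is balanced and $X$ has a bounded density (Assumptions A and B below). Namely, Theorem 6 gives estimators with
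$$\mathbb E L(\hat h)-L^*_\Phi\lesssim\sqrt{\frac{\ln M}{n}},\qquad \mathbb E Q(\hat f)-Q^*_\Phi\lesssim\frac{\ln M}{n}. \tag{2}$$
The second bound needs (1) and a lower bound on the density of $\Phi$ on strictly ordered pairs. No smoothness, sparsity or model for the labels is assumed. Thus one predicts almost optimally even when nearly all values of the feature are absent from the sample. Theorem 10 shows that the orders in (2) cannot be improved in general.

For $\Phi(x_1,x_2)=x_1-x_2$ on $[0,1]^d$ we can afford a very fine discretization, because its size enters only through the logarithm. For a density bounded from above and below and continuous labels this gives the convex rate $\ln n/n$ under an arbitrarily small Hölder exponent (Theorem 8). A part of the argument also applies to ordinary empirical risk minimizers. For difference rules it replaces the rate $n^{-2/(2+V)}$ by $1/n$, and it covers boosting over the whole convex hull (Theorem 9).

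The explanation has three steps. First, the distribution of $(\sigma,\Phi)$ is a quadratic function of the distribution of one object. We show that it is therefore a sum of pieces lying in one fixed convex set, an image of a ball in the trace norm. Second, the empirical term in Hoeffding's decomposition is small uniformly over all functions of a balanced feature. Third, the degenerate term on our convex set is the operator norm of a matrix U-statistic, and it has the order $\ln M/n$.

The closest earlier work concerns density estimation. Frees (1994), Schick and Wefelmeyer (2004) and Giné and Mason (2007) showed that the density of a function of several observations can be estimated at the rate $1/\sqrt n$. Our second step is their idea. Their kernel estimators need enough smoothness to make the bias and the degenerate term small at the same time, and our first and third steps remove this need. Absolute summability of the Fourier series of a convolution is classical (Eymard, 1964), and Barron (1993) used such spectral norms in approximation. Our least squares argument is the standard one for $\ell_1$ and trace norms (Donoho and Johnstone, 1994; Koltchinskii et al., 2011). General inequalities for matrix U-statistics can be found in Minsker and Wei (2019).

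We point out three limitations. The benchmark is the best function of $\Phi$, which is the Bayes rule only in some models. For instance, this holds for differences and the $0-1$ loss if the law of $Y$ given $X$ is a stochastically increasing function of $\theta^TX$. Next, the constants on the cube are exponential in $d$. Finally, the gain is statistical, since the estimator works with vectors of length $M$.

In Section 2 we treat the empirical term, the approximation error and the degenerate term in turn. We combine them in Section 2.4 and state the main theorem in Section 2.5. Section 2.6 concerns ordinary empirical minimizers. Section 3 contains the lower bounds.

## 2. Generalization Bounds

The letter $C$ denotes absolute constants that may change from line to line, and $n\ge4$. Unless stated otherwise, $\mathcal U$ has $M\ge2$ elements. Inside probabilities we write $\Phi$ for $\Phi(X_1,X_2)$. We fix a probability measure $\mu$ on $\mathcal X$ and a probability measure $\nu$ on $\mathcal U$ with positive masses.

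**Assumption A** The feature is balanced: there is a constant $\kappa\ge1$ such that for all $x\in\mathcal X$ and $u\in\mathcal U$
$$\mu\{x':\Phi(x,x')=u\}\le\kappa\,\nu(u),\qquad \mu\{x':\Phi(x',x)=u\}\le\kappa\,\nu(u).$$

**Assumption B** The variable $X$ has a density $p\le D$ with respect to $\mu$.

The estimator knows $\Phi$, $\mu$, $\nu$ and $D$. For the difference in a finite group with uniform measures, Assumption A holds with $\kappa=1$. Both assumptions are in force in Sections 2.1–2.4. Together they give
$$\mathbb P(\Phi=u\mid Z_i)\le D\kappa\,\nu(u),\qquad i=1,2. \tag{3}$$

We equip $\mathbb R^{\mathcal U}$ with the inner product $\langle g,g'\rangle=\sum_u g(u)g'(u)\nu(u)$ and its norm $\|\cdot\|$. The risks of all rules $g\circ\Phi$ are determined by the two densities
$$q_\pm(u)=\frac{\mathbb P(\sigma=\pm1,\ \Phi=u)}{\nu(u)}.$$
We will estimate them piece by piece. For a measurable kernel $K(z,z')$ with values in $\{0,1\}$ define a vector $G(z,z')\in\mathbb R^{\mathcal U}$ by
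$$G(z,z')(u)=K(z,z')\,\frac{\mathbb I[\Phi(x,x')=u]}{\nu(u)},$$
and put
$$\tau_K=\mathbb EK(Z_1,Z_2),\qquad q_K=\mathbb EG(Z_1,Z_2),\qquad \tilde q_K=\frac1{n(n-1)}\sum_{i\ne j}G(Z_i,Z_j).$$
Let $G_1(z)=\mathbb EG(z,Z)$, $G_2(z)=\mathbb EG(Z,z)$ and $G^\circ(z,z')=G(z,z')-G_1(z)-G_2(z')+q_K$. Hoeffding's decomposition reads $\tilde q_K-q_K=\eta+\xi$, where
$$\eta=\frac1n\sum_{i=1}^n\big[G_1(Z_i)+G_2(Z_i)-2q_K\big],\qquad \xi=\frac1{n(n-1)}\sum_{i\ne j}G^\circ(Z_i,Z_j).$$
The results about a single kernel (Lemmas 1–4) hold for every $n\ge2$.

### 2.1 Empirical Term

The vector $\eta$ has $M$ coordinates, but its norm can be bounded independently of $M$.

**Lemma 1** *We have $\mathbb E\|\eta\|^2\le 4D\kappa\,\tau_K/n$.*

**Proof** By (3) the coordinates of $G_i(Z)$ lie in $[0,D\kappa]$. Hence for $i=1,2$
$$\mathbb E\|G_i(Z)\|^2\le D\kappa\,\mathbb E\sum_u G_i(Z)(u)\,\nu(u)=D\kappa\,\tau_K .$$
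The summands of $\eta$ are independent and centered, so $\mathbb E\|\eta\|^2\le \frac1n\mathbb E\|G_1(Z)+G_2(Z)\|^2\le4D\kappa\tau_K/n$. ■

The squared norm of $\xi$ can be of the order $M/n^2$, so $\tilde q_K$ itself is useless for large $M$. We will project it on a set that is known to contain $q_K$.

### 2.2 On the Approximation Error

For $u\in\mathcal U$ let $T_u$ be the integral operator on $\mathbb L^2(\mu)$ with the kernel $\mathbb I[\Phi(x,x')=u]/\nu(u)$. Let $\mathcal B\subset\mathbb R^{\mathcal U}$ be the closed convex hull of the functions
$$u\longmapsto\langle v,T_uv'\rangle_{\mathbb L^2(\mu)},\qquad \|v\|_{\mathbb L^2(\mu)}\le1,\quad \|v'\|_{\mathbb L^2(\mu)}\le1 .$$
This set is symmetric and depends only on $\Phi$, $\mu$ and $\nu$. With the notation $\mathcal Tg=\sum_u\nu(u)g(u)T_u$ we have
$$\sup_{b\in\mathcal B}\langle g,b\rangle=\|\mathcal Tg\|_{\rm op}. \tag{4}$$

We call $K$ a *block kernel on $S\subset\mathcal X$* if it is a finite sum
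$$K(z,z')=\sum_k\mathbb I[z\in E_k]\,\mathbb I[z'\in F_k],$$
where the sets $E_k$ are pairwise disjoint, the sets $F_k$ are pairwise disjoint, and all of them are contained in $S\times\mathbb R$. Sets $S\ne\mathcal X$ are needed only in Theorem 8.

**Lemma 2** *If $K$ is a block kernel on $S$ and $\mathbb P(X\in S)\le w$, then $q_K\in Dw\,\mathcal B$.*

**Proof** Let $p_E$ be the density of the measure $\mathbb P(Z\in E,\ X\in\cdot\,)$ with respect to $\mu$. Since $Z_1$ and $Z_2$ are independent,
$$q_K(u)=\sum_k\langle p_{E_k},T_u\,p_{F_k}\rangle_{\mathbb L^2(\mu)} .$$
We have $0\le p_E\le D$, so $\|p_E\|^2_{\mathbb L^2(\mu)}\le D\,\mathbb P(Z\in E)$. The Cauchy–Schwarz inequality and disjointness give $\sum_k\|p_{E_k}\|_{\mathbb L^2(\mu)}\|p_{F_k}\|_{\mathbb L^2(\mu)}\le Dw$. ■

Thus the class $Dw\,\mathcal B$ has no approximation error, whatever the conditional law of $Y$ is.

### 2.3 Degenerate Component

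Let $\|\cdot\|_r$ denote the Schatten norm, that is, the $\ell_r$ norm of the singular values. The inequality of Ball et al. (1994) implies that for $r\ge2$
$$\tfrac12\big(\|U+W\|_r^2+\|U-W\|_r^2\big)\le\|U\|_r^2+(r-1)\|W\|_r^2 .$$
Let $U$ be fixed, let $W$ be random and centered, and let $W'$ be an independent copy of $W$. Jensen's inequality and the symmetry of $W-W'$ give
$$\mathbb E\|U+W\|_r^2\le\mathbb E\|U+W-W'\|_r^2\le\|U\|_r^2+4r\,\mathbb E\|W\|_r^2 .$$
By induction, martingale differences $W_j$ satisfy
$$\mathbb E\Big\|\sum_jW_j\Big\|_r^2\le4r\sum_j\mathbb E\|W_j\|_r^2 . \tag{5}$$
All random operators below lie in the finite-dimensional span of the $T_u$.

**Lemma 3** *We have*
$$\mathbb E\sup_{b\in\mathcal B}\langle\xi,b\rangle\le C\kappa\,\tau_K^{1/4}\,\frac{\ln(DM)}n .$$

**Proof** By Assumption A the kernel of $T_u$ has integral at most $\kappa$ in each variable. Schur's test gives $\|T_u\|_{\rm op}\le\kappa$. Moreover,
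$$\|T_u\|_2^2=\frac{(\mu\otimes\mu)(\Phi=u)}{\nu(u)^2}\le\frac{\kappa}{\nu(u)} .$$
Therefore $\|T_u\|_r^r\le\|T_u\|_{\rm op}^{r-2}\|T_u\|_2^2\le\kappa^r/(\kappa\nu(u))$.

Take $r=4+2\ln(DM)$. Notice that $\mathcal TG(Z_1,Z_2)=K(Z_1,Z_2)T_\Phi$, and that $\mathbb E[1/(\kappa\nu(\Phi))]\le DM$ by (3). Hölder's inequality yields
$$\mathbb E\|\mathcal TG(Z_1,Z_2)\|_r^2\le\kappa^2\,\tau_K^{1-2/r}(DM)^{2/r}\le e\,\kappa^2\tau_K^{1/2}.$$
Put $W_{ij}=\mathcal T[G^\circ(Z_i,Z_j)+G^\circ(Z_j,Z_i)]$. This is a signed sum of eight terms. Each of them is distributed as $\mathcal TG(Z_1,Z_2)$ or as one of its conditional expectations. Hence $\mathbb E\|W_{ij}\|_r^2\le64e\,\kappa^2\tau_K^{1/2}$.

The sums $\sum_{i<j}W_{ij}$, indexed by $j$, are martingale differences. For a fixed $j$ and given $Z_j$, the terms $W_{ij}$ with $i<j$ are independent and centered. Applying (5) twice we get
$$\mathbb E\Big\|\sum_j\sum_{i<j}W_{ij}\Big\|_r^2\le(4r)^2\binom n2\,64e\,\kappa^2\tau_K^{1/2}.$$
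The double sum equals $n(n-1)\mathcal T\xi$. It remains to use (4) and the inequality $\|\cdot\|_{\rm op}\le\|\cdot\|_r$. ■

### 2.4 From Blocks to the Ordering

**Lemma 4** *Let $K$ be a block kernel on $S$ and let $\mathbb P(X\in S)\le w\le1$. Let $\hat q_K$ be the point of $Dw\,\mathcal B$ closest to $\tilde q_K$. Then*
$$\mathbb E\|\hat q_K-q_K\|^2\le CD\kappa\,w\,\tau_K^{1/4}\,\frac{\ln(DM)}n .$$

**Proof** By Lemma 2 the vector $q_K$ belongs to the convex set on which we project. Consequently
$$\|\hat q_K-q_K\|^2\le\langle\tilde q_K-q_K,\hat q_K-q_K\rangle\le\|\eta\|\,\|\hat q_K-q_K\|+2Dw\sup_{b\in\mathcal B}\langle\xi,b\rangle .$$
It follows that $\|\hat q_K-q_K\|^2\le\|\eta\|^2+4Dw\sup_{b\in\mathcal B}\langle\xi,b\rangle$. Now we apply Lemmas 1 and 3. The first term is absorbed by the second, because $\tau_K\le w^2\le 1$ implies $\tau_K\le w\tau_K^{1/4}$. ■

The kernel $\mathbb I[y>y']$ is not a block kernel. We use the familiar binary decomposition of a triangular matrix, which has about $\log_2n$ levels. The factor $\tau_K^{1/4}$ makes the errors of the levels decrease geometrically, so their number does not enter the bound.

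Let $k=\lfloor n/2\rfloor$. The first $k$ labels define the nondecreasing function
$$\varrho(y)=\#\{i\le k:Y_i<y\}+\#\{i\le k:Y_i\le y\}\in\{0,\ldots,n\}.$$
Let $J=\lceil\log_2(n+1)\rceil$. For $l=1,\ldots,J$ let $K_l(z,z')$ be the indicator of the event
$$x,x'\in S,\qquad \Big\lfloor\frac{\varrho(y)}{2^l}\Big\rfloor=\Big\lfloor\frac{\varrho(y')}{2^l}\Big\rfloor,\qquad \Big\lfloor\frac{\varrho(y)}{2^{l-1}}\Big\rfloor>\Big\lfloor\frac{\varrho(y')}{2^{l-1}}\Big\rfloor .$$
Each $K_l$ is a block kernel on $S$, with one block for each value of $\lfloor\varrho/2^l\rfloor$. We compute $\hat q_{K_l}$ from the remaining $n-k$ objects and define $\hat q^S_+$ as the positive part of $\sum_{l=1}^J\hat q_{K_l}$. The transposed kernels $K_l(z',z)$ define $\hat q^S_-$ in the same way. The targets of these estimators are
$$q^S_\pm(u)=\frac{\mathbb P(\sigma=\pm1,\ \Phi=u,\ X_1\in S,\ X_2\in S)}{\nu(u)} .$$

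**Theorem 5** *If Assumptions A and B hold and $\mathbb P(X\in S)\le w\le1$, then*
$$\mathbb E\|\hat q^S_\pm-q^S_\pm\|^2\le CD\kappa\,w^{5/4}\,\frac{\ln(DM)}n .$$

**Proof** By symmetry it is enough to consider the sign $+$. Let $K_0(z,z')$ be the indicator that $x,x'\in S$, $y>y'$ and $\varrho(y)=\varrho(y')$. Then $\sum_{l=0}^JK_l$ is the indicator that $x,x'\in S$ and $y>y'$. Hence $q^S_+=\sum_{l=0}^Jq_{K_l}$, where $q_{K_l}$ and $\tau_{K_l}$ are computed conditionally on the first $k$ objects. We claim that
$$\mathbb E\,\tau_{K_l}\le\frac{2^lw}{k+1},\qquad l=0,\ldots,J. \tag{6}$$

Add two new independent objects $Z,Z'$ to the first $k$, and order all $k+2$ objects by their labels, breaking ties at random. If $K_l(Z,Z')=1$, then $X\in S$, $Y>Y'$ and $\varrho(Y)-\varrho(Y')<2^l$. The last difference is at least the number of $i\le k$ with $Y_i\in[Y',Y]$. So $Z'$ occupies one of the $2^l$ places directly below $Z$. The expected number of ordered pairs in such a position, with the upper object in $S$, is at most $2^l(k+2)w$. There are $(k+2)(k+1)$ ordered pairs, and exchangeability gives (6).

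For $l\ge1$ we apply Lemma 4 conditionally on the first $k$ objects. Jensen's inequality and (6) give
$$\mathbb E\|\hat q_{K_l}-q_{K_l}\|^2\le CD\kappa\,w^{5/4}\Big(\frac{2^l}n\Big)^{1/4}\frac{\ln(DM)}n .$$
By (3) the coordinates of $q_{K_0}$ are at most $D\kappa w$. Thus
$$\mathbb E\|q_{K_0}\|^2\le D\kappa w\,\mathbb E\tau_{K_0}\le\frac{2D\kappa w^2}n .$$
Since $2^J\le2n$, we have $\sum_{l\le J}(2^l/n)^{1/8}\le C$. Minkowski's inequality gives the required bound for $\sum_{l\ge1}\hat q_{K_l}$, and taking the positive part can only reduce the error. ■

### 2.5 Main Result and Examples

Let $\hat q_\pm$ be the estimators from Theorem 5 with $S=\mathcal X$ and $w=1$. Let $\hat h(x_1,x_2)=1$ if $\hat q_+\ge\hat q_-$ at the point $\Phi(x_1,x_2)$, and $\hat h(x_1,x_2)=-1$ otherwise. Let $\hat f=\hat g\circ\Phi$, where
$$\hat g(u)\in\arg\min_{|t|\le H}\ \big[\hat q_+(u)\psi(t)+\hat q_-(u)\psi(-t)\big]. \tag{7}$$

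**Theorem 6** *Let Assumptions A and B hold and put $\varepsilon_n=D\kappa\ln(DM)/n$.*

*(a) For every conditional law of $Y$ given $X$,*
$$\mathbb EL(\hat h)-L^*_\Phi\le C\sqrt{\varepsilon_n}.$$
*If moreover $\nu\{0<|q_+-q_-|\le t\}\le C_0t^\alpha$ for some $\alpha\ge0$ and all $t>0$, then the right side can be replaced by $(C+C_0)\,\varepsilon_n^{(1+\alpha)/(2+\alpha)}$.*

*(b) If $\psi$ satisfies (1) and $q_++q_-\ge a>0$ on $\mathcal U$, then*
$$\mathbb EQ(\hat f)-Q^*_\Phi\le\frac{CL_\psi^2}{a\,c_\psi}\,\varepsilon_n .$$

**Remark 7** *The estimators $\hat q_\pm$ use only the ordering of the labels and do not depend on the loss. If $Y$ has no atoms, then $q_++q_-$ is the density of $\Phi$, so the lower bound in (b) concerns only the law of $X$.*

**Proof** (a) Put $\Delta=q_+-q_-$ and $\hat\Delta=\hat q_+-\hat q_-$. The excess risk of $\hat h$ is the sum of $|\Delta(u)|\nu(u)$ over those $u$ at which its sign is opposite to the sign of $\Delta(u)$. At such points $|\Delta|\le|\hat\Delta-\Delta|$. We split the sum according to whether $|\Delta|\le t$ and obtain
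$$L(\hat h)-L^*_\Phi\le C_0t^{1+\alpha}+\frac{\|\hat\Delta-\Delta\|^2}t .$$
We use Theorem 5 and take $t=\varepsilon_n^{1/(2+\alpha)}$. The condition always holds with $\alpha=0$ and $C_0=1$, which gives the first claim.

(b) Let $\varphi_u(t)=q_+(u)\psi(t)+q_-(u)\psi(-t)$. Then
$$Q(g\circ\Phi)=\sum_u\varphi_u(g(u))\,\nu(u)+\psi(0)\,\mathbb P(\sigma=0).$$
Fix $u$. Let $t^*$ minimize $\varphi_u$ on $[-H,H]$, and write $\hat t=\hat g(u)$ and $e_\pm=\hat q_\pm(u)-q_\pm(u)$. We have
$$2c_\psi\big(q_+(u)+q_-(u)\big)(\hat t-t^*)^2\le\varphi_u(\hat t)-\varphi_u(t^*)\le L_\psi\big(|e_+|+|e_-|\big)|\hat t-t^*| .$$
The left inequality follows from (1) and the minimality of $t^*$. The right one follows from (7) and the Lipschitz property. Eliminating $|\hat t-t^*|$ and summing over $u$ we get
$$Q(\hat f)-Q^*_\Phi\le\frac{L_\psi^2}{c_\psi}\sum_u\frac{(\hat q_+-q_+)^2(u)+(\hat q_--q_-)^2(u)}{q_+(u)+q_-(u)}\,\nu(u). \tag{8}$$
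Theorem 5 completes the proof. ■

**Example 1** Let $\mathcal X=\mathcal U=\mathbb Z_N^d$ with uniform measures, and let $\Phi(x_1,x_2)=x_1-x_2$. Then $\kappa=1$ and the $T_u$ are shifts. The set $\mathcal B$ consists of the real functions whose Fourier coefficients have $\ell_1$ norm at most one. Hence each projection in Lemma 4 is a soft thresholding of Fourier coefficients. If $p$ is bounded from above and below and $Y$ has no atoms, the convex excess risk is of the order $d\ln N/n$. The comparison class has $N^d$ free parameters, yet the bound is similar to the bound $d\ln n/n$ that Rejchel (2012) gives for linear rules.

**Example 2** Suppose that the law of $X$ is known, as when a catalogue of objects is available and only labels are costly. Take $\mu$ to be this law and $\nu$ the law of $\Phi$. Then $D=1$, and for labels without atoms $a=1$. The convex excess risk is of the order $\kappa\ln M/n$ for every conditional law of such labels. No algebraic structure is needed. For instance, if $X$ is uniform on $M$ points, then every Latin square $\Phi$ has $\kappa=1$. On the other hand, the feature $\Phi(x_1,x_2)=x_1$ has $\kappa=M$, and we gain nothing over classification.

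Now we turn to differences of real vectors. Let $\mathcal X=[0,1]^d$, and let $L^*_{\rm diff}$ and $Q^*_{\rm diff}$ be the minimal risks over all measurable functions of $x_1-x_2$. If $X$ has a Lebesgue density, then so do the measures $\mathbb P(\sigma=\pm1,\ X_1-X_2\in\cdot\,)$. Denote these densities by $s_\pm$, notice that $s_-(t)=s_+(-t)$, and define
$$\omega(h)=\sup_{|v|_\infty\le h}\int_{\mathbb R^d}|s_+(t+v)-s_+(t)|\,dt .$$
This modulus always tends to zero with $h$. It is at most twice the largest total variation distance between the laws of $(X+v,Y)$ and $(X,Y)$ for $|v|_\infty\le h$.

**Theorem 8** *Let $X$ have a Lebesgue density $p\le D$ on $[0,1]^d$. For every integer $N\ge2$ there are estimators $\hat h$ and $\hat f$, which are functions of $x_1-x_2$, with the following properties.*

*(a) With a constant $C_1$ depending only on $d$ and $D$,*
$$\mathbb EL(\hat h)-L^*_{\rm diff}\le C_1\Big(\sqrt{\tfrac{\ln N}n}+\omega(1/N)\Big).$$

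*(b) Let $\psi$ satisfy (1), let $p\ge a>0$ on the cube and let $\mathbb P(Y_1\ne Y_2\mid X_1,X_2)\ge a$. Then, with a constant $C_2$ depending only on $d,D,a,\psi$ and $H$,*
$$\mathbb EQ(\hat f)-Q^*_{\rm diff}\le C_2\Big(\frac{\ln N}n+\omega(1/N)\Big).$$

*In particular, if $\omega(h)=O(h^\beta)$ for some $\beta>0$, then $N=\lceil n^{1/\beta}\rceil$ gives the rates $\sqrt{\ln n/n}$ and $\ln n/n$.*

**Proof** Divide $[-1,1]^d$ into $M=(2N)^d$ cubic cells with side $1/N$. Let $\Phi(x_1,x_2)$ be the cell that contains $x_1-x_2$. Take $\mu$ to be the Lebesgue measure and $\nu$ to be uniform. Then Assumption A holds with $\kappa=2^d$.

We first bound the cost of discretization. Let $\bar s_\pm$ be obtained by averaging $s_\pm$ over the cells. Then
$$\int|\bar s_\pm-s_\pm|\le N^d\int_{|v|_\infty\le1/N}\int|s_\pm(t+v)-s_\pm(t)|\,dt\,dv\le2^d\omega(1/N).$$
Put $\gamma(b_+,b_-)=\min_{|t|\le H}[b_+\psi(t)+b_-\psi(-t)]$. This function is Lipschitz in each argument with the constant $\sup_{|t|\le H}|\psi(t)|$. Therefore
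$$Q^*_\Phi-Q^*_{\rm diff}=\int\big[\gamma(\bar s_+,\bar s_-)-\gamma(s_+,s_-)\big]\le2^{d+1}\omega(1/N)\sup_{|t|\le H}|\psi(t)| .$$
The same argument with $\min(b_+,b_-)$ gives $L^*_\Phi-L^*_{\rm diff}\le2^{d+1}\omega(1/N)$. So (a) follows from Theorem 6.

Part (b) needs more work, because $q_++q_-$ is small near the boundary of $[-1,1]^d$. For a cell $u$ let $\delta_i$ be the supremum of $1-|t_i|$ over $t\in u$. Define an integer $j_i\ge0$ by $2^{-j_i-1}<\delta_i\le2^{-j_i}$. Let $\mathcal U_j$ be the set of cells with a given vector $j=(j_1,\ldots,j_d)$, and write $|j|=\sum_ij_i$.

We have $s_+(t)+s_-(t)\ge a^3\prod_i(1-|t_i|)$, and the average of $1-|t_i|$ over a cell is at least $\delta_i/2$. Hence
$$q_+(u)+q_-(u)\ge a^3\,2^{-d-|j|}\qquad\text{for }u\in\mathcal U_j .$$
Moreover, if $\Phi(x_1,x_2)\in\mathcal U_j$, then both $x_1$ and $x_2$ belong to the set
$$S_j=\big\{x\in[0,1]^d:\ \text{for each } i \text{ the } i\text{-th coordinate of } x \text{ is within } 2^{-j_i} \text{ of } \{0,1\}\big\}.$$
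Thus $q_\pm=q_\pm^{S_j}$ on $\mathcal U_j$, and $\mathbb P(X\in S_j)\le w_j=\min(1,D2^{d-|j|})$.

On $\mathcal U_j$ we use $\hat q^{S_j}_\pm$, computed with $w=w_j$, in the definition (7). By (8) and Theorem 5,
$$\mathbb EQ(\hat f)-Q^*_\Phi\le\frac{CL_\psi^2D\,4^d}{c_\psi a^3}\,\frac{\ln(DM)}n\sum_j2^{|j|}w_j^{5/4}.$$
The last sum is at most $(D2^d)^{5/4}\sum_j2^{-|j|/4}$, which is finite and does not depend on $N$. ■

If $\beta$ is unknown, then $N=\lceil\exp(\ln^2n)\rceil$ gives the convex rate $\ln^2n/n$ for all $\beta>0$ simultaneously.

### 2.6 Minimizers of the Empirical Convex Risk

The idea of Lemma 1 also improves the bounds for the usual estimators. Here $\mathcal U$ is any standard Borel space and no reference measure is needed. Suppose that the law of $\Phi(x,X_2)$ has a density $\lambda(x,\cdot)$ with respect to the law $P_\Phi$ of $\Phi(X_1,X_2)$, for almost every $x$. Put
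$$\chi=\mathbb E\int\lambda(X,u)^2\,dP_\Phi(u)=\mathbb E\,\lambda(X_1,\Phi).$$
For the difference on $[0,1]^d$ and a density $p\le D$ we have $\chi=\mathbb E[p(X_2)/s(X_1-X_2)]\le2^dD$, where $s$ is the density of $X_1-X_2$.

Let $\mathcal F$ be a convex class of antisymmetric rules of the form $g\circ\Phi$, bounded by $H$. Let $f^*$ minimize $Q$ over $\mathcal F$, and let $f_n$ minimize
$$Q_n(f)=\frac1{n(n-1)}\sum_{i\ne j}\psi\big(\operatorname{sign}(Y_i-Y_j)f(X_i,X_j)\big).$$
Let $R_n$ be the supremum over $f\in\mathcal F$ of the absolute value of the degenerate term in Hoeffding's decomposition of $Q_n(f)-Q_n(f^*)$. As usual, we assume that the minimizers exist and that the suprema are measurable.

**Theorem 9** *If $\psi$ satisfies (1) and $\mathbb P(Y_1\ne Y_2\mid\Phi)\ge a>0$, then*
$$\mathbb EQ(f_n)-Q(f^*)\le\frac{4L_\psi^2}{a\,c_\psi}\cdot\frac\chi n+2\,\mathbb ER_n .$$

**Proof** Let $\lambda_\pm(z,\cdot)$ be the densities of $\mathbb P(\sigma=\pm1,\ \Phi\in\cdot\mid Z_1=z)$ with respect to $P_\Phi$. They are nonnegative and their sum is at most $\lambda(x,\cdot)$. Regard $W(z)=(\lambda_+(z,\cdot),\lambda_-(z,\cdot))$ as an element of the Hilbert space $\mathbb L^2(P_\Phi)\times\mathbb L^2(P_\Phi)$. The norm $\zeta$ of $\frac1n\sum_iW(Z_i)-\mathbb EW(Z)$ then satisfies $\mathbb E\zeta^2\le\chi/n$.

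For $f=g\circ\Phi$ and $f^*=g^*\circ\Phi$ put
$$\ell_f=\big(\psi(g)-\psi(g^*),\ \psi(-g)-\psi(-g^*)\big),\qquad \Lambda(f)=Q(f)-Q(f^*).$$
The conditional expectation of $\psi(\sigma f)-\psi(\sigma f^*)$ given $Z_1=z$ is the inner product of $\ell_f$ and $W(z)$. Convexity of $\mathcal F$ and (1) give
$$\Lambda(f)\ge2c_\psi\,\mathbb E\,\sigma^2(f-f^*)^2\ge2ac_\psi\,\mathbb E(f-f^*)^2,$$
as in Bartlett et al. (2006) and Rejchel (2012, Lemma 5). Hence the squared norm of $\ell_f$ is at most $L_\psi^2\Lambda(f)/(ac_\psi)$.

Since $Q_n(f_n)\le Q_n(f^*)$, Hoeffding's decomposition yields
$$\Lambda(f_n)\le2L_\psi\,\zeta\sqrt{\frac{\Lambda(f_n)}{ac_\psi}}+R_n\le\frac{\Lambda(f_n)}2+\frac{2L_\psi^2\zeta^2}{ac_\psi}+R_n .$$
We rearrange and take expectations. ■

The size of $\mathcal F$ now enters only through the degenerate term. To bound it we use the entropy inequality for U-processes (Nolan and Pollard, 1987; de la Peña and Giné, 1999, Chapter 5). For a class $\mathcal H$ of symmetric kernels bounded by one, the expected supremum of the absolute degenerate term is at most
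$$\frac Cn\Big(1+\int_0^1\sup_\pi\ln N\big(t,\mathcal H,\mathbb L^2(\pi)\big)\,dt\Big), \tag{9}$$
where $N$ is the covering number and $\pi$ runs over probability measures. In both examples below we keep the assumptions of Theorem 9 and let $\chi<\infty$.

**Example 3** Let $\mathcal F$ have uniform entropy of the order $t^{-V}$ with $V<1$. One such class consists of the odd functions of $x_1-x_2$ in a ball of a Gaussian kernel space on a compact set. The loss is Lipschitz, so (9) gives $\mathbb ER_n=O(1/n)$. The excess risk is therefore $O(1/n)$, while Rejchel (2012, Theorem 8) gives $n^{-2/(2+V)}$.

**Example 4** Let $\mathcal R$ be a class of antisymmetric functions of $\Phi$, bounded by one, with uniform covering numbers at most $(C/t)^V$, $V\ge1$. Let $\psi(t)=e^{-t}$ and $\mathcal F=H\operatorname{conv}(\mathcal R)$, with no limit on the number of base rules. We expand
$$\psi(\sigma f)=\sum_{k\ge0}\frac{(-H)^k}{k!}\Big(\frac{\sigma f}H\Big)^k .$$
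The kernel $(\sigma f/H)^k$ is a convex combination of kernels $\sigma^kr_1\cdots r_k$ with $r_i\in\mathcal R$. These have covering numbers at most $(Ck/t)^{kV}$. The degenerate term is linear in the kernel, so by (9)
$$\mathbb ER_n\le\frac{CV}n\sum_{k\ge1}\frac{H^k}{k!}\,k\ln(ek).$$
The excess risk is $O((\chi+V)/n)$. The corresponding bound for boosting in classification has the order $n^{-(V+2)/(2V+2)}$ (Blanchard et al., 2003).

## 3. Lower Bounds

We show that the dependence on $M$ and $n$ in (2) is optimal already for differences in a finite group. Let $\mathcal X=\mathcal U=\mathbb Z_3\times\mathbb Z_2^m$ with uniform measures and $\Phi(x_1,x_2)=x_1-x_2$, so that $M=3\cdot2^m$. Let $\mathcal P$ be the family of distributions for which $1/2\le p\le3/2$ and $Y$ has no atoms. Theorem 6 applies to $\mathcal P$ with $\kappa=1$, $D=3/2$ and $a=1/4$.

**Theorem 10** *There are absolute constants $n_0$ and $c>0$ such that the following holds for $n\ge n_0$ and $n^2\le2^m\le2^n$.*

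*(a) Every estimator $\hat h$ that returns a $\{-1,1\}$-valued function of $\Phi$ satisfies*
$$\sup_{\mathcal P}\big[\mathbb EL(\hat h)-L^*_\Phi\big]\ge c\sqrt{\frac{\ln M}n}.$$

*(b) Let $\psi$ be convex and twice continuously differentiable with $\psi'(0)<0$. Every estimator $\hat f$ that returns a $[-H,H]$-valued function of $\Phi$ satisfies*
$$\sup_{\mathcal P}\big[\mathbb EQ(\hat f)-Q^*_\Phi\big]\ge c'\,\frac{\ln M}n,$$
*where $c'>0$ depends only on $\psi$ and $H$.*

**Proof** Write $\Gamma=\mathbb Z_2^m$. In this proof, norms and inner products of functions on $\Gamma$ refer to the uniform probability measure.

*The distributions.* Given $g:\Gamma\to[-1,1]$, let $X=(j,x)$ have the density
$$p(0,x)=1+\tfrac12g(x),\qquad p(1,x)=1,\qquad p(2,x)=1-\tfrac12g(x).$$
Let $Y=Y^0+U$, where $U$ is independent and uniform on $(0,1)$. We take $Y^0=0$ if $j\ne1$, and $Y^0=\pm1$ with mean $g(x)$ if $j=1$. This distribution belongs to $\mathcal P$.

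The value $\Phi=(1,v)$ arises when the first coordinates of the two objects are $(1,0)$, $(2,1)$ or $(0,2)$. In the last case $\sigma$ has conditional mean zero. Hence $\Delta=q_+-q_-$ satisfies
$$\Delta(1,v)=\frac1{3|\Gamma|}\sum_x\Big[g(x)\big(1+\tfrac12g(x+v)\big)-\big(1-\tfrac12g(x)\big)g(x+v)\Big]=\frac{r(v)}3,$$
where $r(v)=|\Gamma|^{-1}\sum_xg(x)g(x+v)$. If $h(v)$ denotes the prediction of $\hat h$ at $(1,v)$, then
$$L(\hat h)-L^*_\Phi\ge\tfrac1{18}\big(\|r\|_1-\langle h,r\rangle\big). \tag{10}$$

*The prior.* Put $s=\lceil100n/m\rceil$. For large $n_0$ we have $100\le s\le n$. Let $k_1,\ldots,k_s$ be independent and uniform on $\Gamma$, and let $\epsilon_1,\ldots,\epsilon_s$ be independent random signs. Write $\gamma_t(x)=(-1)^{k_t\cdot x}$. We use a Riesz product with imaginary coefficients, in the manner of Salem and Zygmund (1947):
$$g(x)=e^{-1/2}\operatorname{Im}\prod_{t=1}^s\Big(1+\frac{i\,\epsilon_t\gamma_t(x)}{\sqrt s}\Big).$$
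The product has modulus $(1+1/s)^{s/2}$, so $|g|\le1$. From now on expectations include the prior. We compare $r$ with
$$r_0(v)=\frac1{es}\sum_{t=1}^s\gamma_t(v).$$
For $v\ne0$ the summands are independent random signs. Khintchine's inequality, with its optimal constant $1/\sqrt2$, gives
$$\mathbb E\|r_0\|_1\ge\frac1{e\sqrt{2s}}\ge\frac{0.25}{\sqrt s}. \tag{11}$$

*The function $r$ is close to $r_0$.* The number $\|r-r_0\|_2^2$ is the average over $v,x,y\in\Gamma$ of
$$\big[g(x)g(x+v)-r_0(v)\big]\big[g(y)g(y+v)-r_0(v)\big].$$
The triples for which $v$ and $x+y$ are linearly dependent form a fraction at most $3/|\Gamma|$, and each of them contributes at most $4$. For any other triple the vectors $(\epsilon_t\gamma_t(x))_t$, $(\epsilon_t\gamma_t(y))_t$ and $(\gamma_t(v))_t$ are independent and uniform on $\{-1,1\}^s$. Given the third vector, the two brackets are independent. Expanding the product that defines $g$, we find that each bracket has the conditional mean
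$$e^{-1}\sum_{|I|\ge3,\ |I|\text{ odd}}s^{-|I|}\prod_{t\in I}\gamma_t(v),$$
where $I$ runs over subsets of $\{1,\ldots,s\}$. The second moment of this expression is at most $e^{-2}\sum_{l\ge3}\binom sl s^{-2l}\le s^{-3}$. Since $s\ge100$ and $|\Gamma|\ge ns$, for large $n_0$ we obtain
$$\big(\mathbb E\|r-r_0\|_2^2\big)^{1/2}\le\Big(\frac1{s^3}+\frac{12}{|\Gamma|}\Big)^{1/2}\le\frac{0.02}{\sqrt s}. \tag{12}$$

*The sample says little about $r_0$.* Let $k'=(k'_1,\ldots,k'_s)$ be a copy of $k=(k_1,\ldots,k_s)$ that is conditionally independent of $k$ given the sample. Let $N_b$ and $N'_b$ count the occurrences of $b\in\Gamma$ in $k$ and $k'$. We have $\|h\|_2=1$, and the characters are orthonormal. Therefore
$$\big(\mathbb E\langle h,r_0\rangle\big)^2\le\mathbb E\big\|\mathbb E[r_0\mid Z_1,\ldots,Z_n]\big\|_2^2=\frac1{e^2s^2}\,\mathbb E\sum_bN_bN'_b .$$
We write the last sum as $O+\sum_bN_b(N'_b-1)_+$, where $O$ is the number of $t$ such that $k_t$ occurs in $k'$. We have $\mathbb E\sum_bN_b^2\le2s$ and
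$$\mathbb E\sum_b(N_b-1)_+^2\le\mathbb E\sum_bN_b(N_b-1)\le\frac{s^2}{|\Gamma|}.$$
By the Cauchy–Schwarz inequality, the second part has expectation at most $s\sqrt{2s/|\Gamma|}\le s\sqrt{2/n}$.

To bound $\mathbb EO$, notice that the law of $Z$ has density at most $2$ with respect to the law obtained for $g=0$. So the mutual information between $k$ and the sample is at most $n\ln2$. By data processing the same bound holds for $k$ and $k'$. Take $\theta=\ln(|\Gamma|/s)\ge\frac m2\ln2$. If $k$ and $k'$ were independent, the expectation of $e^{\theta O}$ would be at most $(1+se^\theta/|\Gamma|)^s=2^s$. The variational formula for the relative entropy therefore gives $\theta\,\mathbb EO\le(n+s)\ln2$. Hence $\mathbb EO\le4n/m\le s/25$, and for large $n_0$
$$\mathbb E\langle h,r_0\rangle\le\frac{0.1}{\sqrt s}. \tag{13}$$

*Conclusion.* Inequalities (11)–(13) imply
$$\mathbb E\big(\|r\|_1-\langle h,r\rangle\big)\ge\frac{0.25-0.1-2\cdot0.02}{\sqrt s}\ge\frac{0.1}{\sqrt s}.$$
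Since $s\le101n/m$, this and (10) prove (a).

For (b) write $\hat f=\hat g\circ\Phi$, and let $\hat h$ equal $1$ where $\hat f\ge0$ and $-1$ elsewhere. Take a point $u$ at which $\hat h$ has the sign opposite to $\Delta(u)$. The convex function $\varphi_u$ from the proof of Theorem 6 has $\varphi_u'(0)=\psi'(0)\Delta(u)$, so $\varphi_u(\hat g(u))\ge\varphi_u(0)$. We have $q_++q_-\le9/4$ on $\mathcal P$. Taylor's formula at a small multiple of $\Delta(u)$ therefore gives
$$\min_{|t|\le H}\varphi_u(t)\le\varphi_u(0)-c''\Delta(u)^2,$$
where $c''>0$ depends only on $\psi$ and $H$. Summing over such points and using the Cauchy–Schwarz inequality we get
$$Q(\hat f)-Q^*_\Phi\ge c''\big(L(\hat h)-L^*_\Phi\big)^2 .$$
Now (b) follows from (a) and Jensen's inequality. ■

Theorem 10 concerns the finite setting of Theorem 6. We do not claim that the logarithm in Theorem 8, or the dependence on $D$ and $\kappa$, is optimal.
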